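\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\ppol}{\operatorname{pPol}}
\newcommand{\inv}{\operatorname{Inv}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\rcsp}{\mathrm{RCSP}}
\newcommand{\rcspc}{\mathrm{RCSP}_{\mathrm C}}
\newcommand{\SCB}{\varGamma_{\mathrm{SCB}}}
\newcommand{\SOF}{\varGamma_{\mathrm{SOF}}}
\newcommand{\SNF}{\varGamma_{\mathrm{SNF}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs for the algebraic approach\\ to the reconfiguration CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
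\maketitle

\begin{abstract}
The reconfiguration constraint satisfaction problem (RCSP) asks whether two
solutions of a CSP instance are linked by single-variable changes that never
violate a constraint. Kimura proved that, for a fixed constraint language on a
finite domain, the RCSP with constants is solvable in polynomial time if the
language is invariant under an ordered partial Maltsev operation. Kimura also
proved that the safely componentwise bijunctive Boolean relations are
characterized by a set of partial operations, but by no finite set. We give
simpler proofs of these theorems at full strength. Tractability follows from one
induction on an edge of the solution graph, in the style of Newman's lemma. For
safe componentwise bijunctivity, we write down the characterizing operations
explicitly, and we rule out finite sets using a path of intervals in two
consecutive levels of the hypercube.
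\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the constraint satisfaction problem (CSP) consists of variables
ranging over a domain and of constraints on these variables. When the domain is
finite and the constraints come from a fixed language, the operations preserving
the language determine the complexity of finding a solution
\citep{Bul17,Zhu20}.

The reconfiguration CSP (RCSP) concerns the connectivity of the set of solutions.
Two solutions are given, and one must decide whether it is possible to pass from
the first to the second, through solutions, by changing one variable at a time.
The Boolean case with constants was classified by \citet{GKMP09}, with a
correction by \citet{Sch14}. The problem is in P if the relations of the language
are all safely OR-free, all safely NAND-free, or all safely componentwise
bijunctive. For every other language it is PSPACE-complete.

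\citet{Kim25} studied these classes through partial operations. The first two are
each characterized by one \emph{ordered partial Maltsev operation}, and the main
algorithmic theorem of that paper states that such an operation makes the RCSP
tractable on every finite domain. The third class is also characterized by
partial operations, but infinitely many are required.

\paragraph*{Our contribution}
We give simpler proofs of the tractability theorem and of both theorems on the
third class. The only outside result used is the classical description of
bijunctive relations by the majority operation, and the tractability theorem does
not need it.

First, we prove that the RCSP with constants, for a fixed language invariant
under an ordered partial Maltsev operation on a finite domain $D$, is solvable in
$\mathrm{O}(nm|D|^2)$ time on instances with $n$ variables and $m$ constraints
(Theorem~\ref{thm:main}). This contains Theorem~3.8 of \citet{Kim25}, where the
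bound is $\mathrm{O}(n^2m|D|^2)$; the factor $n$ is saved by bookkeeping alone.
The algorithm is the same greedy descent. The earlier proof first shows that each
component has a unique local minimum, by choosing an extremal path between two
local minima and rerouting it. We show directly that the descent gives the same
output at the two ends of an edge. The argument involves four tuples and no
paths, and the uniqueness of local minima becomes a corollary.

Second, we characterize the safely componentwise bijunctive relations by an
explicit family of restrictions of the majority operation
(Theorem~\ref{thm:scb}). This implies Theorem~4.1 of \citet{Kim25}. The earlier
proof splits an identification of variables in a product of two relations into
three stages, follows the components through these stages, and then applies the
Galois correspondence of \citet{Gei68} and \citet{Rom81}. We need none of these
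steps.

Third, we prove that no finite set of partial operations characterizes this class
(Theorem~\ref{thm:infinite}), which is Theorem~4.2 of \citet{Kim25}. Most of the
earlier proof is spent on controlling identification of variables, by a lemma on
signed orders and a case analysis on pairs of tuples. We replace both by one
observation: identification of variables preserves the componentwise order, and
two distinct comparable tuples from consecutive levels of the hypercube are
adjacent.

For completeness, we also prove Kimura's reduction theorem for languages with
equality and the characterization of safe OR-freeness
(Propositions~\ref{prop:reduction} and~\ref{prop:sof}). These two proofs are the
known ones in condensed form, and nothing else depends on them.

\paragraph*{Related work}
The closest work is \citet{Kim25}, and we know of no other proofs of the three
theorems. Greedy descent and the exchange of two moves come from
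\citet[Lemma~4.5]{GKMP09} in the Boolean case and from \citet[Lemma~3.7]{Kim25}
in general. Our induction is adapted from the proof by \citet{Hue80} of the
diamond lemma of \citet{New42}.

Defining a partial operation on the columns of a list of tuples is a standard
device that goes back to \citet{Gei68}. The proof of Theorem~\ref{thm:scb} also
shows that the majority of three tuples of a component cannot lie in another
component. This was noted by \citet[proof of Lemma~3.4]{GKMP09}; see
\citet[Lemma~2.1]{KiS21} for a related statement on idempotent operations. In
Theorem~\ref{thm:infinite}, we keep Kimura's strategy of finding a relation
outside the class whose small subsets are inside it. Our relation is a longer
version of Kimura's, written in different coordinates
(Remark~\ref{rem:compare}), so our contribution there is the verification.

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes notation and records standard facts.
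Section~\ref{sec:maltsev} proves the tractability theorem.
Section~\ref{sec:scb}, which is independent of Section~\ref{sec:maltsev}, treats
safe componentwise bijunctivity. Section~\ref{sec:conclusion} contains closing
remarks.

\section{Preliminaries}\label{sec:prelim}

We define the RCSP in Section~\ref{subsec:def}, partial polymorphisms in
Section~\ref{subsec:ppol}, and the Boolean classes in
Section~\ref{subsec:boolean}.

\subsection{Definitions}\label{subsec:def}

Let $D$ be a finite set with $|D|\ge2$, and write $[r]=\{1,\dots,r\}$. A
\emph{relation} is a subset of $D^r$ for some $r\ge1$. The equality relation is
$\Delta_D=\{(d,d)\mid d\in D\}$. Finitely many non-empty relations form a
\emph{constraint language}.

We regard a tuple $\xi\in(\{x_1,\dots,x_n\}\cup D)^r$ of variables and constants
as a map $D^n\to D^r$, where $\xi(\bs a)$ is obtained by replacing each $x_j$
with $a_j$. The \emph{constraint} $R(\xi)$ is then satisfied exactly by the
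tuples in $\xi^{-1}(R)$. If $\xi$ contains no constants, we call it an
\emph{identification}.

\begin{definition}
Let $\varGamma$ be a set of relations. A \emph{$\varGamma_{\rm C}$-formula} $I$
is a finite conjunction of constraints $R(\xi)$ with $R\in\varGamma$. It is a
\emph{$\varGamma$-formula} if it contains no constants. We write $x_1,\dots,x_n$
for the variables occurring in $I$, $m$ for the number of constraints, and
$s(I)\subseteq D^n$ for the set of solutions.
\end{definition}

Two tuples are \emph{adjacent} if their Hamming distance is one. This makes each
relation $R$ into a graph, its \emph{solution graph}. Connectedness and
components of a relation always refer to this graph.

\begin{definition}[RCSP]
For a constraint language $\varGamma$, the input of $\rcspc(\varGamma)$ is a
$\varGamma_{\rm C}$-formula $I$ together with $\bs s,\bs t\in s(I)$. The question
is whether one component of $s(I)$ contains both $\bs s$ and $\bs t$. The
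restriction to $\varGamma$-formulas is denoted by $\rcsp(\varGamma)$.
\end{definition}

Since the language is fixed, its arities are bounded and a constraint can be
evaluated in constant time.

\subsection{Partial polymorphisms and formulas}\label{subsec:ppol}

A \emph{partial operation} $f$ of arity $k\ge1$ maps a subset of $D^k$, its
domain, to $D$. It is \emph{idempotent} if $f(d,\dots,d)$ is defined and equal to
$d$ for all $d\in D$. The \emph{columns} of a list
$\bs a^1,\dots,\bs a^k\in D^n$ are the tuples $(a^1_j,\dots,a^k_j)$ for
$j\in[n]$. If all of them belong to the domain of $f$, then
$f(\bs a^1,\dots,\bs a^k)\in D^n$ is \emph{defined}, and is obtained by applying
$f$ to each column.

\begin{definition}[pPol and Inv]
A relation $R$ is \emph{invariant} under $f$ if it contains every defined value
$f(\bs a^1,\dots,\bs a^k)$ with $\bs a^1,\dots,\bs a^k\in R$. We write $\inv(F)$
for the set of relations invariant under all members of $F$. We write
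$\ppol(\varGamma)$ for the set of partial operations under which all members of
$\varGamma$ are invariant; these are the \emph{partial polymorphisms} of
$\varGamma$.
\end{definition}

The next two standard facts come straight from the definitions.

\begin{lemma}\label{lem:inherit}
Let $f\in\ppol(\varGamma)$. Then $s(I)$ is invariant under $f$ for every
$\varGamma$-formula $I$. If $f$ is idempotent, the same holds for every
$\varGamma_{\rm C}$-formula.
\end{lemma}

\begin{proof}
Let $\bs b=f(\bs a^1,\dots,\bs a^k)$ with all $\bs a^i\in s(I)$, and let $R(\xi)$
be a constraint of $I$. Then $\xi(\bs b)=f(\xi(\bs a^1),\dots,\xi(\bs a^k))$.
Indeed, this holds at each variable of $\xi$ by the definition of $\bs b$, and at
each constant by idempotence. Hence $\xi(\bs b)\in R$.
\end{proof}

\begin{lemma}\label{lem:columns}
Suppose that the domain of $f$ is exactly the set of columns of
$\bs a^1,\dots,\bs a^k\in D^n$, and put $\bs b=f(\bs a^1,\dots,\bs a^k)$. Then
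$R\subseteq D^r$ is invariant under $f$ if and only if every identification
$\xi\colon D^n\to D^r$ with $\xi(\bs a^1),\dots,\xi(\bs a^k)\in R$ satisfies
$\xi(\bs b)\in R$.
\end{lemma}

\begin{proof}
The operation $f$ is defined on a list of $r$-tuples exactly when each column of
that list is a column of $\bs a^1,\dots,\bs a^k$. This means that the list is
$\xi(\bs a^1),\dots,\xi(\bs a^k)$ for some identification $\xi$, and the value of
$f$ is then $\xi(\bs b)$.
\end{proof}

The argument of \citet{Gei68} now gives the reduction between RCSPs.

\begin{proposition}[{\citealp[Theorem~2.27]{Kim25}}]\label{prop:reduction}
If constraint languages $\varGamma_1,\varGamma_2$ on $D$ satisfy
$\Delta_D\in\varGamma_1$ and $\ppol(\varGamma_1)\subseteq\ppol(\varGamma_2)$,
then $\rcsp(\varGamma_2)$ reduces to $\rcsp(\varGamma_1)$ in polynomial time.
\end{proposition}

\begin{proof}
For $R=\{\bs a^1,\dots,\bs a^k\}\in\varGamma_2$ of arity $n$, let $I_R$ be the
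conjunction of all constant-free $\varGamma_1$-constraints on $x_1,\dots,x_n$
that hold throughout $R$. Let $\bs b\in s(I_R)$. Because of the equality
constraints, sending the $j$th column of $\bs a^1,\dots,\bs a^k$ to $b_j$ gives a
well-defined partial operation $f$. By Lemma~\ref{lem:columns},
$f\in\ppol(\varGamma_1)\subseteq\ppol(\varGamma_2)$, so $\bs b\in R$. Thus
$s(I_R)=R$. Replacing each constraint $R(\xi)$ of an instance by the
corresponding copy of the fixed formula $I_R$ leaves the solution set unchanged.
\end{proof}

\subsection{Classes of Boolean relations}\label{subsec:boolean}

\begin{definition}[\citealp{GKMP09,Sch14}]
Let $R\subseteq\{0,1\}^r$.
\begin{itemize}
\item $R$ is \emph{safely OR-free} if no $\xi\in\{x_1,x_2,0,1\}^r$ satisfies
$\xi^{-1}(R)=\{(0,1),(1,1),(1,0)\}$. Exchanging $0$ and $1$ defines
\emph{safely NAND-free}.
\item $R$ is \emph{bijunctive} if it can be defined by a conjunction of clauses
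with at most two literals each.
\item $R$ is \emph{safely componentwise bijunctive} if, for every identification
$\xi$, all components of $\xi^{-1}(R)$ are bijunctive.
\end{itemize}
The three safe classes are denoted by $\SOF$, $\SNF$ and $\SCB$, respectively.
\end{definition}

We allow an identification to leave a variable unused. This only multiplies every
component by $\{0,1\}$, so it has no effect on $\SCB$.

Let $\maj(x,y,z)$ be the value occurring at least twice among
$x,y,z\in\{0,1\}$. The following is the one result that we quote without proof.

\begin{lemma}[\citealp{Sch78}]\label{lem:schaefer}
The bijunctive relations are exactly the Boolean relations invariant under
$\maj$.
\end{lemma}

\section{Relations invariant under an ordered partial Maltsev operation}
\label{sec:maltsev}

We first recall Kimura's operation and its meaning on the Boolean domain. We then
prove the tractability theorem for all finite domains.

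\subsection{The operation and safe OR-freeness}

\begin{definition}[\citealp{Kim25}]
For a total order $\le$ on $D$, the \emph{ordered partial Maltsev operation}
$M_{D,\le}$ has as its domain the triples $(x,y,y)$ and $(y,y,x)$ with $x\le y$.
It maps each of them to $x$.
\end{definition}

Taking $x=y$ shows that $M_{D,\le}$ is idempotent. The proof below is Kimura's,
which follows an argument of \citet[Lemma~8.1]{Marx05}.

\begin{proposition}[{\citealp[Theorems~3.5 and~3.6]{Kim25}}]\label{prop:sof}
On $D=\{0,1\}$, the set $\inv(\{M_{D,\le}\})$ equals $\SOF$ if $0<1$, and equals
$\SNF$ if $1<0$.
\end{proposition}

\begin{proof}
By symmetry, let $0<1$. Label the four triples $(0,1,1)$, $(1,1,0)$, $(0,0,0)$,
$(1,1,1)$ of the domain by $x_1,x_2,0,1$. The lists on which $M_{D,\le}$ is
defined are then $\xi(0,1),\xi(1,1),\xi(1,0)$ for $\xi\in\{x_1,x_2,0,1\}^r$, and
the value is $\xi(0,0)$. So $R$ fails to be invariant exactly when some
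$\xi^{-1}(R)$ equals $\{(0,1),(1,1),(1,0)\}$.
\end{proof}

\subsection{Algorithm for the RCSP}

Order $D^n$ componentwise, and let $R\subseteq D^n$. A \emph{lower neighbor} of
$\bs a\in R$ is a tuple $\bs b\in R$ adjacent to $\bs a$ with $\bs b<\bs a$.
Since $D$ is totally ordered, every edge of the solution graph joins a tuple to
one of its lower neighbors.

Fix any rule that selects one lower neighbor of each tuple that has one. Starting
from $\bs a\in R$, follow the rule until a tuple without lower neighbors is
reached, and call this tuple $\mu(\bs a)$. The descent takes at most $n(|D|-1)$
steps and stays in the component of $\bs a$.

\begin{lemma}\label{lem:edge}
If $R$ is invariant under $M_{D,\le}$, then $\mu(\bs a)=\mu(\bs b)$ for every
$\bs a\in R$ and every lower neighbor $\bs b$ of $\bs a$.
\end{lemma}

\begin{proof}
We use induction on $\bs a$ in the componentwise order. Let $\bs c$ be the lower
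neighbor selected at $\bs a$, and let $\bs d$ be the componentwise minimum of
$\bs b$ and $\bs c$. If $\bs b$ and $\bs c$ differ from $\bs a$ in the same
coordinate, then $\bs d\in\{\bs b,\bs c\}$. Otherwise
$\bs d=M_{D,\le}(\bs b,\bs a,\bs c)$. In both cases $\bs d\in R$, and each of
$\bs b,\bs c$ either equals $\bs d$ or has $\bs d$ as a lower neighbor. The
induction hypothesis applies to $\bs b$ and to $\bs c$, so
\[
\mu(\bs b)=\mu(\bs d)=\mu(\bs c)=\mu(\bs a).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varGamma$ be a constraint language on a finite domain $D$ such that
$M_{D,\le}\in\ppol(\varGamma)$ for some total order $\le$. Then
$\rcspc(\varGamma)$ can be decided in $\mathrm{O}(nm|D|^2)$ time.
\end{theorem}

\begin{proof}
Given $(I,\bs s,\bs t)$, put $R=s(I)$. By Lemmas~\ref{lem:inherit}
and~\ref{lem:edge}, $\mu$ is constant on each component of $R$. As $\mu$ maps
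each component into itself, the answer is yes if and only if
$\mu(\bs s)=\mu(\bs t)$.

To compute $\mu$, first list for each variable the constraints containing it.
These lists have total length $\mathrm{O}(m)$. In each step, try all variables
and all smaller values in a fixed order, test the constraints on the list of the
variable, and select the first change that succeeds. A step costs
$\mathrm{O}(m|D|)$ time, and there are $\mathrm{O}(n|D|)$ steps.
\end{proof}

The structural statements of \citet[Lemma~3.7 and Corollary~3.9]{Kim25} follow as
well.

\begin{corollary}
Let $\varGamma$ and $\le$ be as in Theorem~\ref{thm:main}, and let $I$ be a
$\varGamma_{\rm C}$-formula. Each component of $s(I)$ has exactly one tuple
without lower neighbors, and every tuple of the component has a decreasing path
to it. The diameter of the component is at most $2n(|D|-1)$.
\end{corollary}

\begin{proof}
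The tuples without lower neighbors are the fixed points of $\mu$. The only fixed
point in a component is the common value of $\mu$ on it, and every tuple of the
component descends to this value in at most $n(|D|-1)$ steps.
\end{proof}

\section{Safely componentwise bijunctive relations}\label{sec:scb}

In this section $D=\{0,1\}$. We first give a set of partial operations that
characterizes $\SCB$, and then prove that no finite set does so.

\begin{definition}
Let $A=(\bs a^1,\dots,\bs a^k)$, with $k\ge3$ and repetitions allowed, be a list
of tuples whose members form a connected subset of some $\{0,1\}^n$. Let $\maj_A$
be the restriction of
\[
(y_1,\dots,y_k)\mapsto\maj(y_1,y_2,y_3)
\]
to the columns of $A$. We denote the set of all these partial operations by
$F_{\maj}$.
\end{definition}

A connected set can be listed so that any three of its members come first. Thus,
by Lemma~\ref{lem:columns}, $R\in\inv(F_{\maj})$ if and only if, for every
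identification $\xi$,
\begin{equation}\label{eq:criterion}
\xi(\maj(\bs a,\bs b,\bs c))\in R
\quad\text{whenever $\bs a,\bs b,\bs c$ lie in a connected set
$X\subseteq\xi^{-1}(R)$.}
\end{equation}

\begin{theorem}\label{thm:scb}
We have $\SCB=\inv(F_{\maj})$. Consequently, $\SCB=\inv(\ppol(\SCB))$, and $\SCB$
contains the solution set of every
$(\SCB\cup\{\Delta_D,\emptyset\})$-formula.
\end{theorem}

\begin{proof}
If $R\in\SCB$, then \eqref{eq:criterion} holds by Lemma~\ref{lem:schaefer},
because $X$ lies in one component of $\xi^{-1}(R)$.

Conversely, assume \eqref{eq:criterion}. Let $X$ be a component of $\xi^{-1}(R)$,
and fix $\bs a,\bs b\in X$. The map $\bs c\mapsto\maj(\bs a,\bs b,\bs c)$ sends
$X$ into $\xi^{-1}(R)$, does not increase Hamming distances, and fixes $\bs a$.
The image of $X$ is therefore a connected subset of $\xi^{-1}(R)$ containing
$\bs a$, so it lies in $X$. By Lemma~\ref{lem:schaefer}, $X$ is bijunctive. Hence
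$\SCB=\inv(F_{\maj})$.

It follows that $F_{\maj}\subseteq\ppol(\SCB)$, and so
$\SCB\subseteq\inv(\ppol(\SCB))\subseteq\inv(F_{\maj})=\SCB$. The last assertion
follows from Lemma~\ref{lem:inherit}, since $\Delta_D$ and $\emptyset$ are
invariant under every partial operation.
\end{proof}

\begin{theorem}\label{thm:infinite}
There is no finite set $F$ of partial operations on $\{0,1\}$ with
$\SCB=\inv(F)$.
\end{theorem}

We derive this theorem from the following lemma.

\begin{lemma}\label{lem:intervals}
For every $k\ge1$ there is a Boolean relation $W_k\notin\SCB$ such that every
subset of $W_k$ with at most $k$ tuples belongs to $\SCB$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Suppose that $\SCB=\inv(F)$ and that all arities in $F$ are at most $k$. When
some $f\in F$ is applied to tuples of $W_k$, its arguments form a set $S$ of size
at most $k$. As $S\in\SCB=\inv(F)$, the value, if defined, lies in
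$S\subseteq W_k$. Thus $W_k\in\inv(F)=\SCB$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Regard tuples in $\{0,1\}^{3k}$ as subsets of $[3k]$, and write
$[p,q]=\{p,\dots,q\}$. Let $W_k$ consist of all intervals in $[3k]$ with $k$ or
$k+1$ elements. We list them from left to right:
\begin{equation}\label{eq:list}
[1,k]\subset[1,k+1]\supset[2,k+1]\subset[2,k+2]\supset\dots\supset[2k+1,3k].
\end{equation}
There are no other proper inclusions between members of $W_k$, since an interval
with $k+1$ elements contains only two intervals with $k$ elements.

The list shows that $W_k$ is connected. It contains three pairwise disjoint
intervals, whose majority is $\emptyset\notin W_k$. So $W_k\notin\SCB$ by
Lemma~\ref{lem:schaefer}.

Now let $S\subseteq W_k$ with $|S|\le k$. By Theorem~\ref{thm:scb}, it is enough
to verify \eqref{eq:criterion} for $S$. Let $\xi$ be an identification, and let
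$X\subseteq\xi^{-1}(S)$ be connected. Adjacent tuples are comparable, and $\xi$
preserves the componentwise order. So $\xi$ sends adjacent tuples of $X$ to equal
or consecutive terms of \eqref{eq:list}. Hence $\xi(X)$ is a block of consecutive
terms, and it has at most $k$ terms because it lies in $S$.

Take any three terms $[p,p']$, $[q,q']$, $[t,t']$ of this block, in list order
and not necessarily distinct. Each step of \eqref{eq:list} moves one endpoint one
place to the right. Therefore $t\le p+k-1\le p'$, and
\[
p\le q\le t\le p'\le q'\le t'.
\]
The points lying in at least two of the three intervals are thus exactly those of
$[q,q']$. Hence $\xi(X)$ is invariant under $\maj$, and for all
$\bs a,\bs b,\bs c\in X$ we get
\[
\xi(\maj(\bs a,\bs b,\bs c))=\maj(\xi(\bs a),\xi(\bs b),\xi(\bs c))
\in\xi(X)\subseteq S.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
The first $2k+3$ terms of \eqref{eq:list}, viewed as subsets of $[2k+1]$, form
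the relation $M^{(2k+1)}$ of \citet[Lemma~4.3]{Kim25}, up to a permutation of
coordinates. That auxiliary lemma provides inclusion-minimal relations outside
$\SCB$ of every size at least five. Theorem~\ref{thm:infinite} does not require
minimality, and we do not reprove it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The proofs above rest on checking what a map does to a single edge. Under an
ordered partial Maltsev operation, greedy descent sends both ends to the same
tuple. The majority operation with two arguments fixed sends them to equal or
adjacent tuples. So does an identification, whenever both images lie in two
consecutive levels of the hypercube.

Lemma~\ref{lem:edge} uses invariance only to place the minimum of two lower
neighbors of a solution among the solutions. Theorem~\ref{thm:main} therefore
holds for every fixed language on a totally ordered finite domain whose solution
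sets all have this property. It would be interesting to find further natural
languages of this kind.

\end{document}
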